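# Top-k for Every Budget: The Optimal Trade-off Between Weak and Strong Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact top-$k$ identification with a cheap, noisy weak oracle and a scarce, exact strong oracle, and determine how the two trade off on every instance. Let $B^\star(s)$ be the least weak budget with which any PAC algorithm, even one that knows the multiset of values, can finish with $s$ strong calls under Gaussian noise. We characterize $B^\star$ by an explicit formula. We give a single algorithm that knows nothing about the values and turns $O_\eta(B^\star(s))$ weak queries into at most $(1+\eta)s$ strong calls, whenever the error probability is at most a small multiple of $\eta$. When many items compete near the boundary, we also find the exact leading constant. For example, $n$ evenly spaced values give $B^\star(s)\sim 8n^2\log(s)/s$. Finally, we prove that no single algorithm attains the exact constant on all instances.

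## 1 Introduction

Choosing the best $k$ of $n$ candidates is a basic step in screening, data valuation and simulation, where exact scores are often too costly to obtain for every candidate. Oettershagen (2026) models this with two oracles:

- a *weak oracle*, which returns an unbiased noisy score and can be called many times;
- a *strong oracle*, which returns the exact score and should be called rarely.

That paper bounds the strong calls by $m(4\varepsilon_{\max})$, the number of items within four confidence radii of the $k$-th value. It also gives an $\Omega(m(\varepsilon_{\max}))$ lower bound for some instance consistent with the intervals. Both bounds take the intervals as given, so they do not say how to spend the weak budget. They can also be far from the actual cost: in that paper's experiments, the adaptive methods use only a few percent of $m(\varepsilon_{\max})$. The question behind the model therefore remains:

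> *For a given instance and weak budget, how few strong calls suffice, and can one algorithm achieve this without knowing the instance?*

**Our contributions.** We describe the optimal curve $B^\star(s)$ by two explicit quantities, a *search cost* $\Lambda(s)$ and a *verification cost* $V(s)$.

1. **One algorithm is optimal along the whole curve** (Theorems 7, 10 and 11). On every instance, $B^\star$ equals $\Lambda+V$ up to a factor $1+\eta$ in strong calls and a factor depending only on $\eta$ in weak queries. An algorithm given only $k$, the confidence and its weak budget attains this, with no additive term.
2. **The exact leading constant** (Theorem 5). When search dominates verification, the weak-query factor in the characterization improves to $1\pm\eta$. For evenly spaced values and $n^{3/2}$ weak queries, the optimum is $(4+o(1))\sqrt n\log n$ strong calls. The near-tie bound under uniform sampling is of order $n^{3/4}\sqrt{\log n}$.
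3. **Adaptation has a price** (Theorem 12). No single algorithm is within $1+\eta$ of the optimum in both resources on all instances, for small $\eta$.

## 2 Related Work

Without a strong oracle, the problem is top-$k$ arm identification. Chen, Li and Qiao (2017a) give an algorithm that is instance-optimal up to doubly logarithmic factors. They and Simchowitz, Jamieson and Recht (2017) prove lower bounds of the order of our $\Lambda(0)$. The latter paper uses the idea that one arm's samples can imitate another's. Our Lemma 3 implements this idea by a different coupling, which gives the sharp constant and allows exact queries.

For $k=1$, Chen and Li (2016) introduced gap entropy, and Aronow, Kallus and Lopatto (2026) and Yao, Zhao and Zhou (2026) proved that it determines the instance-wise complexity. We use the two-item change of measure from these two proofs. We apply it to quantiles of sample counts, because strong calls can remove whole groups of items. Assigning risk in proportion to cost comes from Chen, Li and Qiao (2017b). Our selection routine builds on median and quartile elimination (Even-Dar et al., 2006; Zhou et al., 2014), and the separation of search from verification follows Karnin (2016).

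Exact constants are known for a fixed instance as the error probability vanishes (Garivier and Kaufmann, 2016), including with several fidelities (Poiani et al., 2024). They are also known for many items of two known types (Malloy and Nowak, 2014; Gu, Li and Xu, 2025). Querying given uncertainty intervals goes back to Kahan (1991). Our setting has arbitrary values and $k$, two separate budgets, and weak information that the algorithm chooses itself.

## 3 Problem Setting

We have a set $D$ of $n$ items, values $v:D\to(0,1)$, and $1\le k<n$. Write $v_{(1)}\ge\dots\ge v_{(n)}$ for the sorted values and $T_k^\star$ for the top-$k$ set, with ties broken by index. An algorithm is *$(\delta,k)$-PAC* if, on every instance, it stops almost surely and returns $k$ items of largest value with probability at least $1-\delta$.

Throughout, $\delta\le 1/100$, $0<\eta\le1$, and $s\ge0$ is an integer. Logarithms are natural. The positive constants $c,C$ may change from line to line and depend only on their subscripts.

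**The two oracles.** A strong query to $x$ returns $v(x)$. A weak query returns $v(x)$ plus independent $\mathcal N(0,1)$ noise. Queries may be interleaved freely. Our upper bounds use only that the noise is 1-sub-Gaussian, so they also cover unbiased $[0,1]$-valued weak oracles.

**The benchmark.** Fix an instance with $\Delta=v_{(k)}-v_{(k+1)}>0$, and present it under a uniformly random relabeling. Let $B^\star(s)$ be the least $B$ such that some PAC algorithm, with probability at least $1/2$, uses at most $B$ weak and $s$ strong queries. The algorithm may be designed for this instance and this $s$.

**The search cost.** Put $\theta=(v_{(k)}+v_{(k+1)})/2$ and $d(x)=|v(x)-\theta|$. Let $e_1(x)\le e_2(x)\le\cdots$ be the distances from $v(x)$ to the values on the other side of $\theta$. Define
$$\tau_L(x)=\max_{l\ge L}\frac{2\log l}{e_l(x)^2},$$
where an empty maximum is $0$. Roughly, this is the number of samples for which some item from the other side can pass for $x$. Let $\Lambda_L(s)$ be the sum of the $\tau_L(x)$ without its $s$ largest terms. Write $\tau=\tau_1$ and $\Lambda=\Lambda_1$.

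**The verification cost.** *Shell* $r\ge0$ is the interval $(2^{-r-1},2^{-r}]$. For $R\subseteq D$, let $H=\sum_{x\in R}d(x)^{-2}$, and let $p_r$ be the share of $H$ from items with $d(x)$ in shell $r$. Define
$$\mathrm{Ent}=\sum_r p_r\log(1/p_r),\qquad V(R)=H\,\bigl(\log(1/\delta)+\mathrm{Ent}\bigr).$$
Let $V(s)=V(R)$, where $R$ consists of all but the $s$ items nearest to $\theta$. Finally, put
$$\Phi(s)=\Lambda(s)+V(s).$$
Non-integer arguments are rounded down, and empty sums are $0$.

## 4 A Calibrated Search-then-Verify Approach

We first suppose that the multiset of values is known. Fix a nonempty $R\subseteq D$ with $|D\setminus R|\le s$, and let $R^+$ and $R^-$ be its parts above and below $\theta$. We aim to resolve nearly $|R|$ items weakly. The main tool is a long test that quickly abandons items that will fail it, so little is wasted on items that later need a strong call.

Fix $\alpha\le1/100$ and a sufficiently large $K=K_\alpha\ge1/\alpha$. Using the shares $p_r$ of $R$, set
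$$w_r=\tfrac13\sum_j p_j2^{-|r-j|},\qquad f(\rho)=4^r\log\frac1{\delta w_r}\quad\text{for $\rho$ in shell $r$}.$$
Then $\sum_r w_r\le1$, $w_r\ge p_r/3$, and consecutive weights differ by a factor of at most 2. Hence $f$ grows by a factor between 3 and 5 from each shell to the next, and
$$\rho^2f(\rho)\ge\tfrac14\log\frac1{\delta w_r}\ge1,\qquad \sum_{x\in R}f(d(x))\le2V(R).\tag{1}$$

Let $\rho_i=(1+\alpha)^{-i}$. For a sign $\sigma$, let $\tau^\sigma(\rho)$ be the value of $\tau$ for a hypothetical item at $\theta+\sigma\rho$, keeping $\theta$ fixed. The lengths
$$t_i^\sigma=(1+\alpha)\tau^\sigma(\rho_i)+Kf(\rho_i)$$
are nondecreasing in $i$.

*Test $(\sigma,i)$* on an item works as follows, with $t=t_i^\sigma$ and $\rho=\rho_i$. Let $J\ge0$ be maximal with $2^{-J}t\ge K\rho^{-2}$, and put $u_j=2^j\lceil2^{-J}t\rceil$. Thus $t\le u_J\le(1+\alpha)t$. Draw fresh samples, and let $Z_j=\sigma\cdot(\text{mean of the first }u_j\text{ samples}-\theta)$. The test stops and *fails* at the first $j\in\{0,\dots,J\}$ with $Z_j<\rho(1+\alpha2^{-j/4})$. If there is none, it *passes*.

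**Lemma 1.** *Apply test $(\sigma,i)$ to $x$, with $\rho=\rho_i$ in shell $r$.*

*(a) If $\sigma(v(x)-\theta)\ge(1+2\alpha)\rho$, it fails with probability at most $\alpha$.*

*(b) If $x$ is the $l$-th nearest item to $\theta$ on side $-\sigma$, it passes with probability at most $l^{-1-\alpha}(\delta w_r)^{K/8}$. If $d(x)\le\rho/2$, it passes with probability at most $(\delta w_r)^{K/32}$.*

*(c) For every $x$, $\mathbb E[\text{samples used}\cdot\mathbf 1_{\rm fail}]\le C_\alpha\rho^{-2}$.*

*Proof.* In (a), the probability is at most $\sum_j\exp(-2^jK\alpha^2/2)$. In (b), passing requires $Z_J\ge\rho$. This has probability at most $e^{-t(\rho+d(x))^2/2}$ and $e^{-t\rho^2/8}$ in the two cases, and we apply (1) and the definition of $t$.

For (c), failing at step $j\ge1$ requires $Z_{j-1}-Z_j>c\alpha\rho2^{-j/4}$. This difference has mean $0$ and variance $1/u_j$, whatever $v(x)$ is. So the probability is at most $\exp(-cK\alpha^22^{j/2})$. Multiply by $u_j\le3K2^j\rho^{-2}$, sum over $j\ge1$, and add $u_0$. ∎

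**Algorithm 1: STV (search-then-verify)**

1. **Search.** In stages $i=0,1,\dots$, for each sign $\sigma$, apply test $(\sigma,i)$ to the unlabeled items in turn. Give label $\sigma$ to those that pass. Stop testing for $\sigma$ as soon as its quota of $|R^\sigma|-\lfloor\alpha s\rfloor$ labels is met.
2. **Verify.** For $r=0,1,\dots$, while more than $\alpha s$ labeled items are unconfirmed, draw $\lceil32f(2^{-r})\rceil$ fresh samples of each such item. Confirm its label $\sigma$ if $\sigma\cdot(\text{mean}-\theta)>2^{-r-2}$.
3. **Strong refinement.** Strongly query every item without a confirmed label. If no label is contradicted and exactly $k$ items are now placed above $\theta$, return them.
4. **Fallback.** Otherwise, or if the weak budget in Theorem 2 would be exceeded, strongly query all items and return the top $k$.

**Theorem 2.** *STV is $(\delta,k)$-PAC. Take $\alpha=c\eta$. On every relabeling of $v$, with probability at least $0.9$, it uses at most $(1+\eta)s$ strong calls and at most*
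$$(1+\eta)\sum_{x\in R}\tau(x)+C_\eta V(R)$$
*weak queries.*

*Proof. Correctness.* On an arbitrary input, call a label $\sigma$ on $x$ false if $\sigma(v(x)-\theta)\le0$. If no label is false, the output is correct. Otherwise consider the first false label, which is determined before Step 2. It is confirmed with probability at most $\sum_r\delta w_r\le\delta$. If it is not confirmed, it triggers the fallback.

*Strong calls.* Now let the input be a relabeling of $v$. Ignore the budget cap, and draw the outcomes of all tests in advance. Call $x\notin R$ *lucky* if it would pass a test with $\rho_i\ge2d(x)$. Let $G$ be the event that no item would pass a test for the wrong side and at most $\alpha s/2$ items are lucky. Each shell contains at most $2/\alpha$ of the $\rho_i$. So Lemma 1(b) and Markov's inequality give $\mathbb P(G)\ge0.98$ for large $K$. On $G$, Step 3 returns after at most $(1+3\alpha)s$ strong calls.

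*Passed tests.* For $x\in R^\sigma$, let $i(x)$ be the first $i$ for which $x$ would pass test $(\sigma,i)$. Let $i_0$ be the first $i$ with $(1+2\alpha)\rho_i\le d(x)$. Then $\rho_{i_0}\ge d(x)/(1+\alpha)^3$, and
$$\mathbb P(i(x)\ge i_0+j)\le\alpha^j,\qquad \tau^\sigma(\rho_{i_0+j})\le(1+\alpha)^{6+2j}\tau(x),\qquad f(\rho_{i_0+j})\le5^{j+1}f(d(x)).$$
Summing over $j$ gives
$$\mathbb Ef(\rho_{i(x)})\le Cf(d(x)),\qquad \mathbb E\bigl(t^\sigma_{i(x)}-\tau(x)\bigr)^+\le C\alpha\tau(x)+C_\alpha f(d(x)).\tag{2}$$
On $G$, the $j$-th label $\sigma$ is issued at a stage no later than the $j$-th smallest $i(x)$ over $x\in R^\sigma$. Since lengths are nondecreasing, passed tests cost at most $(1+\alpha)\sum_\sigma\sum_{x\in R^\sigma}t^\sigma_{i(x)}$.

*Failed tests.* Put $U_i=|\{x\in R:i(x)\ge i\}|$. Suppose stage $i$ starts with no false label and an unmet quota. Define the deficit of side $\sigma$ as $|R^\sigma|$ minus its number of labels. Sides with unmet quotas have deficits above $\alpha s$, totaling at most $U_i$. A side with a met quota has deficit at most $\alpha s$. So at most $(2+1/\alpha)U_i$ items are unlabeled. Stage $i$ uses fresh samples, so by Lemma 1(c) the expected cost of failed tests on $G$ is at most
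$$C_\alpha\sum_i\rho_i^{-2}\,\mathbb EU_i\le C_\alpha\sum_{x\in R}\mathbb E\rho_{i(x)}^{-2}\le C_\alpha V(R).$$

*Verification.* Once $2^{-r-1}<d(x)$, each round confirms a true label on $x$ with probability at least $0.99$. So $x$ costs at most $Cf(d(x))$ in expectation. If $x\notin R$ is labeled at stage $i$ and is not lucky, then $f(d(x))\le5f(\rho_i)$. By the comparison of stages above, these terms total at most $5\sum_{x\in R}f(\rho_{i(x)})$. On $G$, lucky items make up less than half of each round. By (1) and (2), verification on $G$ has expected cost at most $CV(R)$.

The total weak cost $W$ therefore satisfies
$$\mathbb E\Bigl[\mathbf 1_G\bigl(W-\textstyle\sum_R\tau\bigr)^+\Bigr]\le C\alpha\sum_R\tau+C_\alpha V(R).$$
Markov's inequality completes the proof. ∎

### 4.1 Lower Bounds on the Weak Budget

Run a PAC algorithm on a random relabeling of $v$. Let $N_x$ be the number of weak queries to item $x$, except that $N_x=\infty$ if $x$ is strongly queried. Let $\mathcal C$ be the event that the output is $T_k^\star$.

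**Lemma 3.** *For all $x$, $l$, $t\ge0$ and $\beta>0$,*
$$\mathbb P(\mathcal C,\ N_x\le t)\le e^{-\beta^2/2}+\frac1l\exp\Bigl(\tfrac12t\,e_l(x)^2+\beta\sqrt t\,e_l(x)\Bigr).$$

*Proof.* We may assume that $t$ is an integer and $v(x)<\theta$. Call the first $t$ samples of an item $y$ its *prefix*, with law $\mu_y$. Let $G$ be the set of prefixes $\xi$ with $\sum_i(\xi_i-v(x))\ge-\beta\sqrt t$. Put $g=\mu_x(G)\ge1-e^{-\beta^2/2}$ and $\nu=\mu_x(\cdot\mid G)$.

For each of the $l$ nearest items $y$ above $\theta$, the density $d\mu_y/d\mu_x$ on $G$ is at least
$$q=\exp\bigl(-\tfrac12t\,e_l(x)^2-\beta\sqrt t\,e_l(x)\bigr).$$
Thus $\mu_y\ge qg\nu$, and also $\mu_x\ge g\nu$. We can therefore generate the prefixes as follows. Independently, *mark* $x$ with probability $g$ and each such $y$ with probability $qg$. Marked items draw their prefixes from $\nu$, and unmarked items draw from the residual laws.

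Condition on a marked set $I\ni x$. Reveal the prefix at every label and the identities of all unmarked items. The assignment of $I$ to the remaining labels is still uniform. Regard these labels as face-down cards. A card is turned over, revealing its item, when it is strongly queried or sampled beyond its prefix.

On $\{\mathcal C,N_x\le t\}$, the card of $x$ stays face down and is the only card missing from the output. So the algorithm wins the game of pointing to $x$ without turning it over. With $j$ face-down cards, this game is won with probability at most $1/j$. Indeed, pointing wins with probability $1/j$, and for $j\ge2$ turning a card wins with probability at most $\frac{j-1}j\cdot\frac1{j-1}$, by induction. Hence
$$\mathbb P(\mathcal C,N_x\le t)\le1-g+g\,\mathbb E\frac1{1+\mathrm{Bin}(l,qg)}\le1-g+\frac1{lq}.\qquad∎$$

At $t=(1-\alpha)\,2\log l/e_l(x)^2$, the bound is at most $e^{-\beta^2/2}+l^{-\alpha}e^{\beta\sqrt{2\log l}}$. So for any $\alpha,p\in(0,1)$ there is an $L=L(\alpha,p)$ with
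$$\mathbb P\bigl(\mathcal C,\ N_x<(1-\alpha)\tau_L(x)\bigr)\le p\quad\text{for all }x.\tag{3}$$

For the rest of this section, the algorithm attains $B=B^\star(s)$. Let $F$ be the event that it is correct and respects both budgets. Then $\mathbb P(F)\ge0.49$.

**Lemma 4.** *Suppose $t_x\ge0$ and $\mathbb P(\mathcal C,N_x<t_x)\le p\le\eta/6$ for all $x$. Let $\Sigma$ be the sum of the $t_x$ without the $i=\lfloor(1+\eta)s\rfloor$ largest. Then $B\ge(1-6p/\eta)\Sigma$.*

*Proof.* Assume $i<n$, and let $\lambda\le\Sigma$ be the $(i+1)$-th largest $t_x$. On $F$ we have $B+\lambda s\ge\sum_x\min(N_x,\lambda)$. Taking expectations given $F$ yields $B+\lambda s\ge(1-3p)(\Sigma+\lambda i)$. Since $s<(i-s+1)/\eta$,
$$(1-3p)i-s\ge(i-s)(1-3p-3p/\eta)-3p/\eta\ge-3p/\eta.$$
Hence $B\ge(1-3p-3p/\eta)\Sigma$. ∎

**Theorem 5 (exact leading constant).** *There is an $L=L_\eta$ such that, for every instance and every $s$,*
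$$B^\star(s)\ge(1-\eta)\Lambda_L\bigl((1+\eta)s\bigr),\qquad B^\star\bigl((1+\eta)s\bigr)\le(1+\eta)\Lambda_L(s)+C_\eta V(R),$$
*where $R$ is the set of items counted in $\Lambda_L(s)$.*

*Proof.* For the lower bound, use (3) with $\alpha=\eta/2$ and $p=\eta^2/12$, and apply Lemma 4. For the upper bound, use Theorem 2 and $\tau(x)\le\max\{\tau_L(x),\,2d(x)^{-2}\log L\}$. The case $R=\emptyset$ is trivial. ∎

We next show that the verification cost is also necessary.

**Lemma 6.** *Let $v'$ differ from $v$ only on a set $I$. Let $E$ be an event of the run on which $N_x\le t_x<\infty$ for all $x\in I$. Put $J=\sum_{x\in I}t_x(v(x)-v'(x))^2$. Then for every $q>1$,*
$$\mathbb P_v(E)\le\mathbb P_{v'}(E)^{1-1/q}\,e^{(q-1)J/2}.$$

*Proof.* The event depends on each $x\in I$ only through its first $\lfloor t_x\rfloor$ samples. Under $v'$, the likelihood ratio of these samples has $q$-th moment at most $e^{q(q-1)J/2}$. Apply Hölder's inequality. ∎

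**Theorem 7.** *If $\delta\le\eta/100$, then $B^\star(s)\ge c_\eta\Phi\bigl((1+\eta)s\bigr)$ for every instance and every $s$.*

*Proof.* Let $R$ consist of all but the $\lfloor(1+\eta)s\rfloor$ items nearest to $\theta$. Assume it is nonempty, and let $H,p_r,\mathrm{Ent}$ refer to it. Choose $z^+\in(v_{(k)},\theta+\Delta]$ and $z^-\in[\theta-\Delta,v_{(k+1)})$ inside $(0,1)$. If any one value is replaced by $z^+$, that item belongs to every correct answer. If it is replaced by $z^-$, the item belongs to none. Also $|v(x)-z^\pm|\le3d(x)$ for all $x$.

*Confidence and search.* Move $v(x)$ to the point $z^\pm$ on the opposite side, so that $T_k^\star$ becomes a wrong answer. Lemma 6 gives
$$\mathbb P\bigl(\mathcal C,\ N_x\le c_0d(x)^{-2}\log(1/\delta)\bigr)\le\delta^{\,1-1/q-9c_0(q-1)/2}\le\eta/64,\tag{4}$$
where we choose $q$ large and then $c_0\le1$ small, both depending only on $\eta$. Lemma 4 now gives $B\ge c_\eta H\log(1/\delta)$.

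Recall that $\tau\le\max\{\tau_L,2d^{-2}\log L\}$. So (3) and (4) also let us apply Lemma 4 with $t_x=c_\eta\tau(x)$ and $p=\eta/12$. This gives $B\ge c_\eta\Lambda((1+\eta)s)$. It remains to bound $H\cdot\mathrm{Ent}$.

*Quantiles of sample counts.* For each $r$ with $p_r>0$, let $n_r$ count the items of $R$ in shell $r$, and put $D_r=\{x\in D:d(x)\le2^{-r}\}$. Then $|D_r|>(1+\eta)s$ and $|D_r|\ge\sum_{j\ge r}n_j$. Let $Q_r$ be the $\lceil\eta|D_r|/4\rceil$-th smallest $N_x$ over $D_r$.

On $F$, more than $\eta|D_r|/2$ of these counts are finite, so at least $\eta|D_r|/4$ lie in $[Q_r,\infty)$. Given $u\ge0$, apply this to the smallest $r$ with $Q_r>u$:
$$|\{x:u<N_x<\infty\}|\ge\frac\eta4\sum_{r:Q_r>u}n_r.$$
Integrating over $u$ gives $B\ge\frac\eta4\sum_rn_rQ_r$ on $F$. Put $\ell_r=4^{1-r}\mathbb E[Q_r\mid F]$. Since $n_r4^{r+1}\ge p_rH$,
$$B\ge\frac\eta{64}H\sum_rp_r\ell_r.\tag{5}$$

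*Few shells have small $\ell_r$.* Fix $\ell\ge1$, and suppose $\mathcal R=\{r:\ell_r\le\ell\}$ is nonempty, with minimum $r_0$. Fix $r\in\mathcal R$ and put $I_r=(c_04^r,\ell4^r]$.

By Markov's inequality, $F\cap\{Q_r\le\ell4^r,\ Q_{r_0}\le\ell4^{r_0}\}$ has probability at least $0.245$. By (4), the probability that $\mathcal C$ holds and at least an $\eta/8$ fraction of $D_r$ has $N_y\le c_04^r$ is at most $1/8$. Therefore the events
$$E_{xy}=\{\mathcal C,\ N_x\le\ell4^{r_0},\ N_y\in I_r\}$$
have average probability at least $0.1\cdot\frac\eta4\cdot\frac\eta8$ over $(x,y)\in D_{r_0}\times D_r$.

Let $v^{x\pm}$ be $v$ with $v(x)$ replaced by $z^\pm$. Define a measure of total mass at most $2\delta$ by
$$\pi_x(I)=\sum_\pm\mathbb P_{v^{x\pm}}(\text{wrong answer},\ N_x\in I).$$
Given $(x,y)$, form $v'$ by giving $y$ the value $z^\pm$ on its opposite side and, if $x\ne y$, giving $x$ the value $v(y)$. This is $v^{x\pm}$ with $x$ and $y$ exchanged, and $T_k^\star$ is wrong for it. Because labels are random, $\mathbb P_{v'}(E_{xy})\le\pi_x(I_r)$. Lemma 6, with $q=2$ and $J\le9\ell+4\ell$, gives
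$$\mathbb P_v(E_{xy})^2\le e^{13\ell}\pi_x(I_r).$$

Average over $(x,y)$, apply Jensen's inequality, and sum over $r\in\mathcal R$. Each number lies in at most $1+\log_4(\ell/c_0)$ of the intervals $I_r$. We obtain $|\mathcal R|\le C_\eta e^{14\ell}$ for all $\ell\ge1$, and hence $\sum_re^{-15\ell_r}\le C_\eta$. Gibbs' inequality gives $\mathrm{Ent}\le15\sum_rp_r\ell_r+\log C_\eta$. By (5) and $B\ge c_\eta H$, we conclude that $H\cdot\mathrm{Ent}\le C_\eta B$. ∎

## 5 Adaptive Weak Oracle Screening

We now drop all knowledge of the values. This section builds one round of screening, which first proposes a top-$k$ set and then makes only the decisions it can certify.

Consider a pool of $m$ items with $k'$ open slots. Its *cut* lies between ranks $k'$ and $k'+1$. Let $a_1\le a_2\le\cdots$ be the values above the cut and $b_1\ge b_2\ge\cdots$ those below it. Put $g_l=a_l-b_l$ for $l\le\min(k',m-k')$. For an integer $t\ge1$ and $\gamma\le1/2$, say that $(t,\gamma)$ *resolves* $\varepsilon$ if
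$$t\varepsilon^2\ge K_0\log(1/\gamma)\quad\text{and}\quad t(g_l+\varepsilon)^2\ge K_0\log(l/\gamma)\ \text{ for all }l,\tag{6}$$
where $K_0$ is a sufficiently large absolute constant.

**Algorithm 2: Split$(A,k',t)$**

Start with pool $A$ and $X=Y=\emptyset$. For levels $h=0,1,\dots$, let $m_h$ be the pool size and $k_h=k'-|X|$.

1. If $k_h=0$, move the pool to $Y$. If $k_h=m_h$, move it to $X$. In either case return $(X,Y)$.
2. Draw $t_h=\lceil1.2^ht\rceil$ fresh samples of each pool item.
3. If $k_h\le m_h/2$, move the $\lceil m_h/4\rceil$ items with lowest sample means to $Y$. Otherwise move the $\lceil m_h/4\rceil$ highest to $X$.

**Lemma 8.** *Split uses at most $20|A|t$ weak queries and returns $|X|=k'$. If $0<k'<|A|$ and $(t,\gamma)$ resolves $\varepsilon$, then with probability at least $1-\gamma$,*
$$\min_Xv\ge a_1-\varepsilon\quad\text{and}\quad\max_Yv\le b_1+\varepsilon.$$

*Proof.* The cost is at most $2|A|t\sum_h0.9^h$. Put $\xi_h=0.95^h\varepsilon/160$, so that $\sum_h4\xi_h=\varepsilon/2$. In terms of the current pool, call level $h$ *good* if:

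- it lowers each $a_l$, and raises each $b_l$, by at most $4\xi_h$;
- it sends only values at most $b_1+4\xi_h$ to $Y$, and only values at least $a_1-4\xi_h$ to $X$.

If all levels are good, the conclusion follows. Suppose that the levels before $h$ are good, so each gap is at least its initial value $g_l$ minus $\varepsilon$. By symmetry assume $k_h\le m_h/2$. Below, $a_l,b_l$ refer to the current pool. Put $\xi=\xi_h$, $j=\lceil m_h/16\rceil$ and $q=b_j$.

Call an item *accurate* if its sample mean is within $\xi$ of its value. By Markov's inequality, at most $j-1$ items are inaccurate, except with probability $32e^{-t_h\xi^2/2}$. Assume this holds. Since
$$m_h-k_h-2(j-1)\ge\lceil m_h/4\rceil,\tag{7}$$
at least $\lceil m_h/4\rceil$ accurate items have value at most $q$. So every dropped item has sample mean at most $q+\xi$.

Next, at least $k_h$ survivors have value at least $q-2\xi$. There are at least $k_h$ accurate items of value at least $q$, which suffices if they all survive. If one is dropped, every survivor has sample mean at least $q-\xi$, and by (7) at least $k_h$ survivors are accurate.

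Finally, an item with value $a_l>q+2\xi$ is dropped only if it is underestimated by at least $(a_l-q)/2$. With $l'=\lceil l/8\rceil\le j$,
$$a_l-q\ge\max\{2\xi,\ g_{l'}-\varepsilon\}\ge c\,0.95^h(g_{l'}+\varepsilon).$$
Since $0.95^{2h}t_h\ge c(h+1)t$, condition (6) bounds the probability of this underestimate by $(\gamma/l')^{cK_0(h+1)}$.

If no such item is dropped, the level is good. Each $a_l>q+2\xi$ is unchanged, and every other $a_l$ stays at least $q-2\xi$. No $b_l$ increases, and dropped values are at most $b_1+2\xi$. The failure probabilities sum, over $l$ and $h$, to at most $\gamma$ for large $K_0$. ∎

The next routine gives each side of the proposed partition the same total budget. A small side is therefore measured very precisely, which shrinks the union bound needed on the large side.

**Algorithm 3: Screen$(A,k',t,\gamma)$**, with $m=|A|$ and $0<k'<m$

1. **Propose.** Compute $(X,Y)=\text{Split}(A,k',t)$. Put $\varepsilon_0=\sqrt{K_0\log(1/\gamma)/t}$.
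2. **Bracket.** Take the item selected by $\text{Split}(Y,1,t)$, and let $\overline\theta$ be the mean of $t$ fresh samples of it, plus $2\varepsilon_0$. Take the item left out by $\text{Split}(X,|X|-1,t)$, and let $\underline\theta$ be the mean of $t$ fresh samples of it, minus $2\varepsilon_0$.
3. **Decide.** Make three passes as follows.
   - Put $\kappa=\min(|X|,|Y|)$. For $Z\in\{X,Y\}$, draw $t_Z=\lceil mt/|Z|\rceil$ fresh samples of each item of $Z$, and put $\rho_Z=\sqrt{2\log(\kappa/\gamma)/t_Z}$.
   - Accept and remove each item of $X$ with sample mean above $\overline\theta+\rho_X$. Reject and remove each item of $Y$ with sample mean below $\underline\theta-\rho_Y$.
   - If $X$ or $Y$ is empty, accept the rest of $X$, reject the rest of $Y$, and stop.

Write $M(\rho)=|\{x\in D:d(x)<\rho\}|$.

**Lemma 9.** *Suppose $(A,k')$ arises from $(D,k)$ by correct decisions. Screen uses at most $60mt$ weak queries, and with probability at least $1-10\gamma$ all its decisions are correct.*

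*Suppose also that $\Delta>0$ and $(t,\gamma)$ resolves $\varepsilon$ for $(D,k)$. Then with probability at least $1-15\gamma$, all decisions are correct and the number of undecided items is at most*
$$\max\{M(10\varepsilon),\ m/4\}+me^{-t\varepsilon^2}.$$

*Proof.* The three steps cost at most $20mt$, $21mt$ and $12mt$.

*Correctness.* In Step 2 only $l=1$ occurs in (6), so Lemma 8 applies with $\varepsilon_0$. With probability at least $1-4\gamma$,
$$0\le\overline\theta-\max_Yv\le3\varepsilon_0,\qquad0\le\min_Xv-\underline\theta\le3\varepsilon_0.$$
Then $\overline\theta\ge b_1$ and $\underline\theta\le a_1$. While decisions are correct, exactly $|X|$ undecided items belong to $T_k^\star$, so $|X\setminus T_k^\star|=|Y\cap T_k^\star|\le\kappa$. Each misplaced item is decided in a given pass with probability at most $\gamma/\kappa$. The three passes add at most $6\gamma$.

*Progress.* Correct decisions do not decrease any $g_l$, so Lemma 8 applies to Step 1. Except with probability $\gamma$, every item with $d(x)>\varepsilon$ is then on its correct side. Also $\overline\theta\le\theta+4\varepsilon$ and $\underline\theta\ge\theta-4\varepsilon$, because $\varepsilon_0\le\varepsilon$. Consequently,
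$$x\in Z,\ d(x)\ge8\varepsilon+2\rho_Z\quad\Longrightarrow\quad\mathbb P(x\text{ survives the pass})\le e^{-t_Zd(x)^2/8}.\tag{8}$$
In particular, except with probability $\gamma$, all survivors in $Z$ have
$$d(x)<8\varepsilon+\sqrt{8\log(|Z|/\gamma)/t_Z}.\tag{9}$$
If the routine stops early, nothing is left undecided. Otherwise we follow the three passes.

*First pass.* Put $\rho^*=\sqrt{8\log(m/\gamma)/t}$. By (9), all survivors have $d(x)<8\varepsilon+\rho^*$. If $\rho^*\le\varepsilon$, we are done. Otherwise (6) forces $m\ge64$. For the new value of $\kappa$, at least $\kappa$ survivors lie on each side of $\theta$, so $g_\kappa+\varepsilon\le19\rho^*$. Now (6) gives $K_0\log(\kappa/\gamma)\le8\cdot19^2\log(m/\gamma)$. Hence $\kappa\le\sqrt m$.

*Second pass.* By symmetry let $|X|=\kappa$. Then $t_X\ge\kappa t$ and $\log(\kappa/\gamma)\le\kappa\log(1/\gamma)$. By (9), all survivors in $X$ have $d(x)<9\varepsilon$. So do all undecided items above $\theta$, since those in $Y$ have $d(x)\le\varepsilon$.

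*Third pass.* Put $\rho=\max(\varepsilon,\rho_Y)$. Undecided items with $d(x)\ge10\rho$ lie in $Y$, and by (8) each survives with probability at most $\gamma e^{-t\varepsilon^2}$. So at most $me^{-t\varepsilon^2}$ of them survive, except with probability $\gamma$.

It remains to count the undecided items with $d(x)<10\rho$. If $\rho=\varepsilon$, there are at most $M(10\varepsilon)$. Otherwise (6) gives $g_\kappa\ge(\sqrt{K_0/2}-1)\rho>19\rho$. Since at least $\kappa$ items lie within $9\varepsilon$ above $\theta$, fewer than $\kappa$ lie within $10\rho$ below it. The count is then at most $2|X|\le2\sqrt m\le m/4$. The progress events add at most $5\gamma$ to the failure probability. ∎

## 6 The Fully Adaptive Algorithm

The final algorithm repeats Screen and doubles the sampling effort whenever a round fails to halve the undecided set. Each round receives a share of $\delta$ proportional to its share of the budget.

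**Algorithm 4: HOD (halve-or-double)**

**Input:** $D$, $k$, $\delta$, weak budget $B$.

1. Set $A\leftarrow D$, $IN\leftarrow\emptyset$, $t\leftarrow1$ and $B'\leftarrow B$.
2. While $A\ne\emptyset$ and $60|A|t\le B'$:
   - Set $m\leftarrow|A|$ and $B'\leftarrow B'-60mt$.
   - Run $\text{Screen}(A,k-|IN|,t,\gamma)$ with $\gamma=\delta mt/B$. Add accepted items to $IN$ and remove decided items from $A$.
   - If $|A|>m/2$, set $t\leftarrow2t$.
3. Strongly query $A$. Return $IN$ together with the best $k-|IN|$ items of $A$.

With linear-time selection, HOD takes $O(n+B)$ operations besides its oracle calls.

**Theorem 10.** *HOD is $(\delta,k)$-PAC and makes at most $B$ weak queries. For every instance, $s$ and $\eta$, if*
$$B\ge C\eta^{-1}\log(2/\eta)\,\Phi(s),$$
*then with probability at least $1-\delta$ it returns $T_k^\star$ after at most $(1+\eta)s$ strong calls.*

*Proof.* On every run, the values of $\gamma$ sum to at most $\delta/60$. Lemma 9, applied conditionally in each round, gives the PAC guarantee.

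For each round, let $\varepsilon$ be the least positive number that $(t,\gamma)$ resolves for $(D,k)$ and that satisfies $t\varepsilon^2\ge\log(8/\eta)$. It is determined before the round. With probability at least $1-\delta$, the full conclusion of Lemma 9 holds in all rounds. Work on this event, and suppose for contradiction that the loop ends with $|A|>(1+\eta)s$.

Let $m_t$ be the size of $A$ when the effort first equals $t$, so $m_1=n$. The loop ended because a round was unaffordable. Including that round, sizes halve between rounds of equal effort. Thus
$$B<120\sum_tt\,m_t,\tag{10}$$
where the sum runs over the powers of two that were reached.

Sort the distances as $d_1\le\dots\le d_n$, and let $H,p_r,\mathrm{Ent}$ refer to the items with index above $s$. Put $\chi(d)=\max_l\log l/(g_l+d)^2$. Since $e_l(x)\le g_l+d(x)$, we have $\chi(d(x))\le\tau(x)$. As $\chi$ is nonincreasing, $\sum_{i>s}\chi(d_i)\le\Lambda(s)$.

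*Charging a doubling.* Consider the round that doubles $t$. It starts with $m$ items and leaves $m_{2t}>m/2$. Lemma 9 gives $m_{2t}\le M(10\varepsilon)+\eta m_{2t}/4$. Put $j=\lceil(1-\eta/4)m_{2t}\rceil$. Then $j\le\min\{m,M(10\varepsilon)\}$. Also $j-s\ge\eta m_{2t}/4$, because $m_{2t}>(1+\eta)s$.

For $s<i\le j$ we have $d_i/10<\varepsilon$. By the minimality of $\varepsilon$, and since $\gamma\ge\delta it/B$,
$$t\le C\Bigl(\chi(d_i)+d_i^{-2}\log\frac B{\delta\eta\,it}\Bigr).$$
It follows that
$$t\le\bar t_i:=C\Bigl(\chi(d_i)+d_i^{-2}\log\frac{Bd_i^2}{\delta\eta(i-s)}\Bigr).$$
For $t\ge d_i^{-2}$, this follows by substituting inside the logarithm. For smaller $t$, it holds because $B\ge H\ge(i-s)d_i^{-2}$ makes the last logarithm at least 1.

Therefore $m_{2t}\le\frac4\eta|\{i>s:\bar t_i\ge t\}|$. Also $m_1=n\le\frac2\eta(n-s)$. Summing geometric series in (10) gives
$$B<\frac C\eta\sum_{i>s}\bar t_i.$$

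*Summing the charges.* Suppose shell $r$ contains $n_r$ items of index above $s$. The $j$-th of them has $i-s\ge j$ and $d_i^2\le4n_r/(p_rH)$. Hence
$$\log\frac{Hd_i^2}{i-s}\le\log\frac4{p_r}+\log\frac{n_r}j.$$
Using $\sum_{j\le n_r}\log(n_r/j)\le n_r$, we get $\sum_{i>s}d_i^{-2}\log\frac{Hd_i^2}{i-s}\le H(\mathrm{Ent}+6)$. Since $H\le\Phi(s)$,
$$B<\frac C\eta\Bigl(\Phi(s)+H\log\frac B{\eta H}\Bigr)\le\frac C\eta\,\Phi(s)\Bigl(2+\log\frac B{\eta\,\Phi(s)}\Bigr).$$
This contradicts the assumption on $B$ when the constant in that assumption is large enough. ∎

**Theorem 11 (instance optimality).** *Let $\delta\le\eta/100$. For every instance and every $s$, HOD with any budget $B\ge C_\eta B^\star(s)$ returns $T_k^\star$ after at most $(1+3\eta)s$ strong calls, with probability at least $1-\delta$.*

*Proof.* By Theorem 7, the budget satisfies the hypothesis of Theorem 10 with $\lfloor(1+\eta)s\rfloor$ in place of $s$. Finally, $(1+\eta)^2\le1+3\eta$. ∎

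HOD is given neither $s$ nor $\eta$.

### 6.1 Lower Bounds on the Price of Adaptation

The factor $C_\eta$ cannot be replaced by $1+\eta$, even when search dominates. An optimal algorithm may have to spend its strong calls on one particular side of the boundary, and finding out which side already requires committing to one.

Let $n=2k$, $g=\lfloor k^{0.4}\rfloor$ and $u=8\log k$. The instance $v^+$ has $k-g$ *high* items of value $3/4$, $g$ *middle* items of value $1/2$, and $k$ *low* items of value $1/4$. Let $v^-=1-v^+$.

**Theorem 12.** *Fix $\delta$ and $\eta\le10^{-5}$, and let $k$ be large. For each of $v^+$ and $v^-$, randomly relabeled, some PAC algorithm stays within $(1+\eta)ku$ weak and $(1+\eta)k$ strong queries with probability at least $0.9$. No PAC algorithm does so for both.*

*Proof.* In $v^+$, high items have $\tau=u$, middle items have $\tau=4u$, and low items have $\tau=(1.6+o(1))u$. Theorem 2 with $R=T_k^\star$, $s=k$ and $V(R)=O(k)$ gives the first claim for $v^+$. The instance $v^-$ is symmetric. Suppose now that one algorithm works for both.

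*Its early queries identify the instance.* Consider $v^+$. By Lemma 3 and Markov's inequality, with probability at least $0.89-o(1)$ both budgets hold and, with $o(k)$ exceptions, high items have $N_x\ge(1-\eta)u$ and low items have $N_x\ge1.5u$. On this event, let $h$ count the high items that are strongly queried, and $l$ the low items that are not. The two budgets give
$$h\le l+\eta k,\qquad(1-\eta)(k-h)+1.5\,l\le(1+\eta)k+o(k).$$
Hence $h\le7\eta k+o(k)$, and low items receive at most $(9\eta+o(1))ku$ weak queries in total.

Call the first $t=\lfloor u/100\rfloor$ samples of an item its prefix. An item is *opened* when it is first strongly queried (a strong opening) or sampled beyond its prefix (a weak opening), whichever comes first. On the event above, more than $k/10$ items are opened. All but $1000\eta k\le k/100$ openings are weak openings of high items or strong openings of low items. On $v^-$, high and low exchange roles.

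Let $\omega$ record the algorithm's coins, all prefixes, the positions of the middle items, and the values and samples of the first $\lfloor k/10\rfloor$ opened items (or of all opened items, if there are fewer). A majority vote over these openings identifies the instance from $\omega$ with probability at least $0.89-o(1)$.

*The record cannot identify the instance.* Let $\mathbb P_0$ make each non-middle item high or low by an independent fair coin, and let $S$ count the high items. The two instances are $\mathbb P_0$ conditioned on $S=k-g$ and on $S=k$. These events have equal probability, which is at least $c/\sqrt k$. So the total variation distance between the two laws of $\omega$ is at most
$$C\sqrt k\;\mathbb E_0\bigl|\mathbb P_0(S=k\mid\omega)-\mathbb P_0(S=k-g\mid\omega)\bigr|.\tag{11}$$

Given $\omega$, the types of the unrevealed items are independent under $\mathbb P_0$, with posteriors determined by their prefixes. The log-likelihood ratio of a prefix has mean $\pm t/8$ and variance $t/4$. So it is at most $0.02\log k$ in absolute value with probability $1-o(1)$. With probability $1-e^{-ck}$, this holds for at least $k$ non-middle items, of which at least $0.9k$ are unrevealed. In that case $\nu:=\mathrm{Var}_0(S\mid\omega)\ge ck^{0.98}$.

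A sum of independent Bernoulli variables with variance $\nu$ has characteristic function of modulus at most $e^{-c\nu\phi^2}$ for $|\phi|\le\pi$. By Fourier inversion, the difference in (11) is at most
$$\int_{-\pi}^{\pi}g|\phi|\,e^{-c\nu\phi^2}\,d\phi\le Cg/\nu.$$
Thus (11) is $O(k^{0.5+0.4-0.98})+O(\sqrt k\,e^{-ck})=o(1)$, a contradiction. ∎

## 7 Discussion

The formulas are easy to evaluate. Fix $\delta$, take $n=2k$ and the values $i/(n+1)$ for $1\le i\le n$, and let $s\to\infty$ with $s=o(n)$. As $j\to\infty$, the $j$-th item from the boundary on either side has
$$\tau_L=(n+1)^2\max_{L\le l\le k}\frac{2\log l}{(j+l-1)^2}\sim\frac{2n^2\log j}{j^2}.$$
Summing over $j>s/2$ on both sides gives $\Lambda_L(s)\sim8n^2\log(s)/s$. The shares $p_r$ decay geometrically, so the verification cost is $O(n^2/s)$. Theorem 5 yields
$$B^\star(s)=(8+o(1))\,\frac{n^2\log s}{s}.$$
With $N$ weak queries per item, the optimal fraction of strongly queried items therefore falls like $1/N$, up to logarithms. The near-tie bound under uniform sampling falls like $1/\sqrt N$.

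The results have three limitations. First, the lower bounds are for Gaussian noise, and other noise laws can be easier. Second, Theorem 5 identifies the constant only when its verification term is of lower order. Third, some relation between $\delta$ and $\eta$ is necessary in Theorem 7. For $k=1$, ignoring $\lfloor\delta n\rfloor$ random items and strongly querying the rest is PAC and uses no weak queries. We have not optimized the constants in HOD or tested it empirically.

## 8 Conclusion and Future Work

We characterized the trade-off between weak and strong queries for exact top-$k$ identification on every instance. One algorithm nearly matches the optimal number of strong calls using a constant multiple of the weak budget. When search dominates, we determined the exact leading constant and showed that no single algorithm always attains it.

Two questions remain: (i) the smallest factor that a single algorithm must lose, and (ii) the exact constant when search and verification have comparable cost.
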